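# Differential Entropy Estimation under Gaussian Noise without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Measuring information flow in a noisy deep neural network (DNN) requires estimating $h(S+Z)$, where $S\in\mathbb{R}^d$ is sampled and $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$. Over all bounded laws of $S$, this is known to take exponentially many samples in $d$. We show that the exponential cost disappears for a large nonparametric class that contains the laws generated by Lipschitz networks. Let $S=F(U)$, where $F:\mathbb R^m\to\mathbb R^d$ is an unknown $L$-Lipschitz map. The latent variable $U$ is Gaussian or, more generally, has an unknown law with a log-Sobolev inequality and a curvature lower bound. Put $\kappa=\max\{1,L^2/\sigma^2\}$. At every noise level, $\exp\big(O(\kappa\log^4(\kappa dm/\eta))\big)$ samples suffice to estimate $h(S+Z)$ within $\eta$ nats, and to learn the law of $S+Z$ within total variation $\eta$. Conversely, $\exp(\Omega(\kappa\log^2d))$ samples are necessary when $1\le L^2/\sigma^2\le d^{0.99}$. Thus, up to logarithmic factors, the exponent of the sample complexity is the signal-to-noise ratio rather than the dimension. As a consequence, the mutual information between the input and a hidden layer of a noisy Lipschitz DNN can be estimated from quasi-polynomially many forward passes.**

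## I. Introduction

Let $S\sim P$ take values in $\mathbb R^d$, and let $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ be independent of $S$, with density $\varphi$. Goldfeld, Greenewald, Polyanskiy and Wu [1] introduced the problem of estimating
$$h(S+Z)=h(P*\varphi)$$
from $n$ independent samples of $S$. Their purpose was to test the Information Bottleneck account of deep learning [2]. In the noisy DNNs of [3], each hidden layer has the form $T=S+Z$, and the mutual information $I(X;T)$ with the input is a difference of such entropies. The aim was a guarantee that remains meaningful for wide layers.

The known guarantees are all exponential in the width. The sample propagation (SP) estimator of [1] returns the entropy of the smoothed empirical measure. Its risk was sharpened in [4] to $e^{O(d)}/\sqrt n$ for subgaussian $P$. Over all laws on $[-1,1]^d$, every estimator needs $\Omega\big(2^{\gamma(\sigma)d}/(\eta d)\big)$ samples to achieve error $\eta$ [1], [4].

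Later work avoids this cost by assuming that $P$ is geometrically small. In [5], $P$ lies near a low-dimensional subspace, and the cost is exponential in the dimension of that subspace. The quasi-polynomial algorithms of [6], [7] learn mixtures of a limited number of Gaussians, or of Gaussians centered in a limited number of balls of constant radius. For generative models $S=F(U)$, the known nonparametric rates deteriorate with the effective latent dimension [8].

This work shows that no smallness assumption is needed. We allow $F$ to be an arbitrary Lipschitz map and $U$ to have an unknown law from a nonparametric class. Both $U$ and $S$ may be full-dimensional, and $I(S;S+Z)$ may be of order $d$. Nevertheless, at any fixed noise level, quasi-polynomially many samples determine the entropy to within $1/\mathrm{poly}(d)$ nats. We also prove that quasi-polynomial growth is necessary, and we find the dependence of the exponent on the noise level up to logarithmic factors.

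The result cannot be obtained by approximating $F$. Truncating its Hermite expansion at degree $k$ guarantees only a squared error of $L^2d/k$, and the metric entropy of Lipschitz functions is in fact very large [9]. We instead describe the output law directly, in three steps.

1) We reveal $U$ up to a small Gaussian perturbation. The conditional law of $S$ is then a weak signal, and we show that its smoothed version is determined by moments of logarithmic order.
2) As functions of the revealed variable, these moments lie extremely close to a subspace of quasi-polynomial dimension that does not depend on $F$.
3) That subspace depends on the unknown law of $U$. We show that any approximation of this law can be made twice as accurate with quasi-polynomially many additional bits, and iterate.

Several tools come from earlier work. Approximating denoisers by polynomials is the strategy of [6], [7], and iterating the Poincaré inequality is familiar from higher-order concentration [10]. We also use the I-MMSE formula [11], Gross's hypercontractivity argument [12], and the heat-flow transport map [13], [14]. The Markov chain in the third step is a variant of the proximal sampler analyzed in [15]. The lower bound uses a random regression function, as is standard in nonparametric testing [16].

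**Notations:** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line. We write $\varphi_t$ for the density of $\mathcal N(0,t\mathrm I)$. For a law $\mu$, we set $\mu_t\triangleq\mu*\varphi_t$ and denote its image under $F$ by $F_\#\mu$. Total variation, relative entropy and the quadratic Wasserstein distance are $\mathsf{TV}$, $\mathsf{KL}$ and $\mathsf W_2$. Laws are identified with their densities.

## II. Results for Lipschitz Generative Models

### A. Preliminary Definitions

A law $\mu$ satisfies the log-Sobolev inequality $\mathsf{LSI}(K)$ if $\mathrm{Ent}_\mu(f^2)\le2K\int\|\nabla f\|^2d\mu$ for all smooth $f$. We use the following standard facts [17].

- **(F1)** $\mathsf{LSI}(K)$ is preserved by products. If $\mu$ satisfies it and $F$ is $L$-Lipschitz, then $F_\#\mu$ satisfies $\mathsf{LSI}(L^2K)$ and $\mu_t$ satisfies $\mathsf{LSI}(K+t)$.
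- **(F2)** $\mathsf{LSI}(K)$ implies the Poincaré inequality $\mathrm{Var}_\mu f\le K\int\|\nabla f\|^2d\mu$ and the bound $\mathsf W_2^2(\nu,\mu)\le2K\,\mathsf{KL}(\nu\|\mu)$. It also makes 1-Lipschitz functions subgaussian with variance proxy $K$.
- **(F3)** For all laws, $\mathsf{KL}(\nu_t\|\mu_t)\le\mathsf W_2^2(\nu,\mu)/(2t)$.

For $\beta\ge1$, let $\mathcal U_{m,\beta}$ be the set of laws $e^{-V}$ on $\mathbb R^m$ that satisfy $\mathsf{LSI}(1)$ and for which $V(u)+\beta\|u\|^2/2$ is convex. The value $V=+\infty$ is allowed. This class contains the standard Gaussian and is closed under products. Up to scaling, it contains every strongly log-concave law and, for suitable $\beta$, every log-Sobolev law with a Lipschitz score. Define
$$\mathcal F\triangleq\big\{F_\#\mu:\ \mu\in\mathcal U_{m,\beta},\ F:\mathbb R^m\to\mathbb R^d\text{ is $L$-Lipschitz}\big\},\qquad\kappa\triangleq\max\{1,L^2/\sigma^2\}.$$

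The estimator knows $(d,m,L,\beta,\sigma)$ and sees only the samples $S^n$. The sample complexity $n^\star(\eta)$ is the least $n$ for which some estimator satisfies
$$\sup_{P\in\mathcal F}\mathbb E\big|\hat h(S^n)-h(P*\varphi)\big|\le\eta .$$
We write $C_\beta$ for constants bounded by $(2\beta)^{C\beta}$.

### B. Sample Complexity Bounds

**Theorem 1 (Quasi-Polynomial Upper Bound)** *Let $\sigma>0$ and $\eta\in(0,1]$. If*
$$\log n\ \ge\ C_\beta\,\kappa\,\log^4\frac{4\kappa dm}{\eta},\tag{1}$$
*then there is a density estimator $\hat q$ such that, for every $P\in\mathcal F$,*
$$\mathbb E\,\mathsf{TV}(\hat q,P*\varphi)\le\eta\qquad\text{and}\qquad\mathbb E\big|h(\hat q)-h(P*\varphi)\big|\le\eta .$$

**Theorem 2 (Lower Bound)** *Let $L\ge\sigma$ and $m\ge d\ge C$, and put $\bar k\triangleq\min\{\kappa\log d,\,d\}$. For every $\eta\le d^{1/3}$,*
$$\log n^\star(\eta)\ \ge\ c\,\bar k\log\frac{ed}{\bar k}.\tag{2}$$
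*This holds even if the latent law is known to be standard Gaussian.*

The proofs are in Sections III and IV. We make three comments.

1) Fix $\beta$, and let $m\ge d$ and $1/\eta\ge1$ be polynomial in $d$. For $1\le L^2/\sigma^2\le d^{0.99}$, the theorems give
$$c\,\frac{L^2}{\sigma^2}\log^2d\ \le\ \log n^\star(\eta)\ \le\ O\Big(\frac{L^2}{\sigma^2}\log^4d\Big).$$
More generally, the exponential cost found in [1] returns only when $L^2/\sigma^2$ is within logarithmic factors of $d$, or larger.
2) The map $F$ need not be smooth or injective, and the latent variable is never observed. The output law need not be log-concave or close to Gaussian.
3) The SP estimator cannot attain (1). Its value is at most $h(Z)+\log n$, so it needs $e^{-\eta}(1+L^2/\sigma^2)^{d/2}$ samples even for $P=\mathcal N(0,L^2\mathrm I_d)$.

**Remark 1 (What Remains Open)** *Theorem 1 concerns samples only. Its estimator searches a finite net and is not computationally efficient. We do not know the exact power of the logarithm in (1), or whether the curvature assumption on the latent law can be dropped.*

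### C. Information Flow in Noisy DNNs

Consider the network $T_0=X$, $T_j=f_j(T_{j-1})+Z_j$ for $1\le j\le D$, where the $Z_j\sim\mathcal N(0,\sigma^2\mathrm I)$ are independent. Each $f_j$ is an unknown $L_j$-Lipschitz map. Let $w$ be the total number of neurons, including inputs, and set
$$\kappa_1\triangleq1+\sum_{j=2}^D\prod_{i=j}^DL_i^2,\qquad\kappa_2\triangleq\kappa_1+\sigma^{-2}\prod_{i=1}^DL_i^2 .$$
As in [3], an input may be passed through the network repeatedly.

**Corollary 1 (Mutual Information)** *For $\eta\in(0,1]$, the following numbers of forward passes suffice to estimate $I(X;T_D)$ with expected error at most $\eta$.*

1) *If $X$ is uniform on an arbitrary data set of size $M$: $M\exp\big(C\kappa_1\log^4(4\kappa_1wM/\eta)\big)$.*
2) *If $X$ has an unknown law in $\mathcal U_{m,\beta}$: $\exp\big(C_\beta\kappa_2\log^4(4\kappa_2w/\eta)\big)$.*

The first bound does not depend on $\sigma$. For 1-Lipschitz layers we have $\kappa_1\le D$, so depth replaces width in the exponent. The corollary is proved at the end of Section III.

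## III. Proof of Theorem 1

By scaling, take $\sigma=1$. We partition the possible output laws into few cells of small total variation diameter, and then select a cell using the samples.

### A. Weak Signals Are Determined by Their Moments

**Lemma 1 (Polynomial Denoiser)** *Let $k\ge1$ be an integer. Let $X\sim\mu$ on $\mathbb R^d$ satisfy the Poincaré inequality with constant $K\le1/(16k)$, and let $Y=X+Z$. There is a polynomial map $p$ of degree less than $k$ with*
$$\mathbb E\big\|\mathbb E[X|Y]-p(Y)\big\|^2\le2d\,(4Kk)^k .$$

*Proof:* We treat one coordinate, $f(y)=\mathbb E[X_1|Y=y]$. This function grows at most linearly [18], and $\mu$ has all moments. For $g$ of polynomial growth, define the tensor fields
$$g^{(j)}\triangleq\nabla^j(g*\varphi)/\sqrt{j!}.$$
Norms and inner products of these fields are taken in $L^2(\mu)$, summing over entries. Parseval's identity for the Hermite expansion of $g(x+\cdot)$, integrated over $x\sim\mu$, gives
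$$\mathbb E[g(Y)\tilde g(Y)]=\sum_{j\ge0}\langle g^{(j)},\tilde g^{(j)}\rangle .\tag{3}$$

Put $\theta=\sqrt{Kk}$ and $t_r^2=\sum_{j\ge r}\|f^{(j)}\|^2$ for $r\ge1$. Fix $1\le r\le k$. Choose a polynomial $p$ of degree less than $r$ such that $g=f-p$ satisfies $\int g^{(j)}d\mu=0$ for all $j<r$. This is a triangular linear system, solved from the top degree down.

For $j\ge r$ we have $g^{(j)}=f^{(j)}$. For $j<r$, the Poincaré inequality applied entrywise gives $\|g^{(j)}\|^2\le K(j+1)\|g^{(j+1)}\|^2$. Hence
$$\|g^{(j)}\|\le\theta^{r-j}t_r,\qquad j<r.\tag{4}$$

Since $f$ is a conditional expectation, $\mathbb E[f(Y)g(Y)]=\mathbb E[X_1g(Y)]=\langle x_1,g^{(0)}\rangle$. By (3),
$$t_r^2=\langle x_1-f^{(0)},g^{(0)}\rangle-\sum_{1\le j<r}\langle f^{(j)},g^{(j)}\rangle .$$
Jensen's inequality gives $\|x_1-f^{(0)}\|^2\le\mathbb E(X_1-f(Y))^2\le K\le1$. Set $t_0=1$. Applying Cauchy–Schwarz and (4), we obtain
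$$t_r\le\sum_{j<r}\theta^{r-j}t_j .$$
By induction, $t_r\le(2\theta)^r$ for $r\le k$. Taking $r=k$ in (3) and (4) now yields
$$\mathbb E\big(f(Y)-p(Y)\big)^2\le\frac{t_k^2}{1-\theta^2}\le2(4Kk)^k.\qquad\blacksquare$$

**Lemma 2 (Moment Matching)** *Let $\mu,\mu'$ satisfy the hypothesis of Lemma 1 and have means of norm at most $\rho$, where $\rho\ge\max\{2,d,k\}$. Suppose $|\int x^\alpha d\mu-\int x^\alpha d\mu'|\le\delta$ for all multi-indices with $|\alpha|\le2k$. Then*
$$\mathsf{TV}^2(\mu*\varphi,\mu'*\varphi)\le3d\,4^{-k}+\rho^{Ck}\delta .$$

*Proof:* Fix $\gamma\in(0,1]$. Let $\mathsf{mmse}_\mu$ be the minimum mean squared error in estimating $X\sim\mu$ from $\sqrt\gamma X+Z$. The error of a polynomial estimator $p$ is $\int\Pi_p\,d\mu$, where
$$\Pi_p(x)\triangleq\mathbb E\|x-p(\sqrt\gamma x+Z)\|^2 .$$
Apply Lemma 1 to $\sqrt\gamma X$, whose Poincaré constant is at most $\gamma/(16k)$, and divide the polynomial by $\sqrt\gamma$. This gives $p$ with $\int\Pi_p\,d\mu\le\mathsf{mmse}_\mu+\epsilon$, where $\epsilon=2d\,4^{-k}$. Choose $p'$ in the same way for $\mu'$. The polynomials $\Pi_p$ and $\Pi_{p'}$ have degree at most $2k$.

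We next bound their coefficients. Write $|\cdot|_1$ for the sum of the absolute values of the monomial coefficients. Since $\mathbb E\|X\|^2+\mathbb E\|p(\sqrt\gamma X+Z)\|^2\le C\rho^2$, some $x_0$ satisfies
$$\|x_0\|^2+\mathbb E\|p(\sqrt\gamma x_0+Z)\|^2\le C\rho^2 .$$
Expand a coordinate $p_i$ in orthonormal Hermite polynomials centered at $\sqrt\gamma x_0$. There are at most $(d+1)^k$ terms. Each coefficient is at most $C\rho$ in absolute value, and each basis polynomial has $|\cdot|_1\le k^k(1+\|x_0\|)^k$. Thus $|p_i|_1\le\rho^{Ck}$. The norm $|\cdot|_1$ is submultiplicative, and Gaussian moments of order at most $2k$ are bounded by $(2k)^k$. It follows that $|\Pi_p|_1$ and $|\Pi_{p'}|_1$ are at most $B\triangleq\rho^{Ck}$.

The moment hypothesis therefore gives
$$\int\Pi_p\,d\mu'\le\mathsf{mmse}_\mu+\epsilon+B\delta,\qquad\mathsf{mmse}_\mu\le\int\Pi_{p'}\,d\mu\le\mathsf{mmse}_{\mu'}+\epsilon+B\delta .$$
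Using $p$ as an estimator under $\bar\mu=(\mu+\mu')/2$, we conclude that
$$\mathsf{mmse}_{\bar\mu}-\tfrac12\mathsf{mmse}_\mu-\tfrac12\mathsf{mmse}_{\mu'}\le\tfrac32\epsilon+B\delta .$$
The I-MMSE formula [11] states that $h(\mu*\varphi)-h(Z)=\frac12\int_0^1\mathsf{mmse}_\mu\,d\gamma$. Hence
$$h(\bar\mu*\varphi)-\tfrac12h(\mu*\varphi)-\tfrac12h(\mu'*\varphi)\le\tfrac12\big(\tfrac32\epsilon+B\delta\big).$$
The left side is the Jensen–Shannon divergence, which is at least $\mathsf{TV}^2/2$ by Pinsker's inequality. $\blacksquare$

### B. A Known Latent Law

**Lemma 3 (Gaussian Convolution Has Small Approximate Rank)** *Let $\pi$ satisfy $\mathsf{LSI}(K)$ on $\mathbb R^m$, let $0<s\le K$, and let $\delta\in(0,1/2]$. There is a subspace $\mathcal V\subseteq L^2(\pi)$ with*
$$\log\dim\mathcal V\le C\,\frac Ks\,\log\frac1\delta\,\log\frac{4Km}{s}$$
*such that, for every $g\in L^2(\pi_s)$, the function $g*\varphi_s$ is within $\delta\|g\|_{L^2(\pi_s)}$ of $\mathcal V$.*

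*Proof:* Define $A:L^2(\pi_s)\to L^2(\pi)$ by $Ag=g*\varphi_s$. We first show that
$$\|Ag\|_{L^{p'}(\pi)}\le\|g\|_{L^p(\pi_s)}\qquad\text{when }p>1\text{ and }p'-1=(1+s/K)(p-1).\tag{5}$$
By approximation, assume that $g$ is smooth, has bounded derivatives, and is bounded away from $0$ and $\infty$. For $t\in[0,s]$, put
$$u=g*\varphi_{s-t},\qquad r=1+(p-1)\frac{K+s}{K+t},\qquad\Phi=\int u^r\,d\pi_t .$$
Differentiating in $t$ gives
$$r\Phi\,\frac d{dt}\frac{\log\Phi}{r}=\frac{r(r-1)}2\int u^{r-2}\|\nabla u\|^2d\pi_t-\frac{r-1}{r(K+t)}\mathrm{Ent}_{\pi_t}(u^r).$$
This is nonnegative by $\mathsf{LSI}(K+t)$ applied to $u^{r/2}$, which proves (5).

Let $B=AA^*$, and let $\mathcal V$ be its spectral subspace for $[\delta^2,1]$. Composing $A$ with the projection onto $\mathcal V^\perp$ gives an operator of norm at most $\delta$. This is the required approximation property, so it remains to bound the dimension.

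The adjoint $A^*$ is a conditional expectation and contracts every $L^p$. By (5), $B^J$ is a contraction from $L^2$ to $L^p$ for $p=1+(1+s/K)^J$. Take the least $J$ with $(p-1)s\ge4Km$, so that $J\le C(K/s)\log(4Km/s)$. Inverting $B^{J+1}$ on $\mathcal V$, we can write each $f\in\mathcal V$ as $f=Ag$, where $g$ is linear in $f$ and
$$\|g\|_{L^p(\pi_s)}\le\delta^{-2J-2}\|f\|_{L^2(\pi)}.$$

Hölder's inequality between Gaussians centered at $x$ and $y$ gives
$$|Ag(x)|\le\big(A|g|^p(y)\big)^{1/p}\exp\frac{\|x-y\|^2}{2(p-1)s}.$$
We may assume $\pi$ is centered. Take logarithms, average over $y\sim\pi$, and apply Jensen's inequality to get
$$f(x)^2\le\delta^{-4J-4}\,\|f\|^2_{L^2(\pi)}\exp\frac{\|x\|^2+Km}{4Km}.$$
For orthonormal $f_1,\dots,f_N\in\mathcal V$, the sum $\sum_if_i(x)^2$ is the maximum of $f(x)^2$ over unit vectors $f$ in their span. By subgaussianity, the exponential factor has $\pi$-integral at most $e^{1/4}(1-\frac1{2m})^{-m/2}\le2$. Integrating gives $N\le2\delta^{-4J-4}$. $\blacksquare$

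**Proposition 1 (Covering with a Known Latent Law)** *Let $\pi$ satisfy $\mathsf{LSI}(K)$ on $\mathbb R^m$. Let $0<t\le K$, $R\ge1$ and $\epsilon\in(0,1]$, and put*
$$\lambda\triangleq\max\{K/t,\,KL^2\},\qquad\ell\triangleq\log(4\lambda dmR/\epsilon).$$
*Consider the laws $(F_\#\pi_t)*\varphi$, where $F:\mathbb R^m\to\mathbb R^d$ is $L$-Lipschitz and $\|\int F\,d\pi_t\|\le R$. They can be partitioned into $N$ cells of $\mathsf{TV}$-diameter at most $\epsilon$, with $\log N\le\exp(C\lambda\ell^4)$.*

*Proof:* Set $k=\lceil3\ell\rceil$ and $s=K/(16k\lambda)$. Then $s<t$, $sL^2\le1/(16k)$ and $3d\,4^{-k}\le\epsilon^2/8$.

Let $W\sim\pi_{t-s}$. Let $\mu^F_w$ be the law of $F(w+\sqrt s\,G)$ for a standard Gaussian $G$. Then $F_\#\pi_t=\mathbb E\,\mu_W^F$, and every $\mu_w^F$ satisfies the hypothesis of Lemma 1. Its moments are
$$M^F_\alpha(w)=(F^\alpha*\varphi_s)(w).$$

Choose $\rho=e^{C\ell}$ with $C$ large. By (F2), Hölder's inequality and Markov's inequality,
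$$\|F^\alpha\|_{L^2(\pi_t)}\le\big(R+C\sqrt{\lambda k}\big)^{2k}\le\rho^{2k}\qquad(|\alpha|\le2k),$$
$$\mathbb P\big(\text{the mean of }\mu_W^F\text{ has norm}>\rho\big)\le\frac{R^2+2\lambda d}{\rho^2}\le\frac\epsilon4 .$$

Apply Lemma 3 to $\pi_{t-s}$, which satisfies $\mathsf{LSI}(2K)$, with a parameter $\delta$ chosen below. The ball of radius $\rho^{2k}$ in $\mathcal V$ has a $\delta\rho^{2k}$-net of size at most $(3/\delta)^{\dim\mathcal V}$. Each $M_\alpha^F$ is within $2\delta\rho^{2k}$ of a net point. Label $F$ by these net points, one for each $|\alpha|\le2k$.

If $F$ and $F'$ have the same label, then
$$\mathbb E\max_{|\alpha|\le2k}\big|M^F_\alpha(W)-M^{F'}_\alpha(W)\big|\le4(d+1)^{2k}\rho^{2k}\delta .$$
By convexity of $\mathsf{TV}$, Lemma 2 and Jensen's inequality, their output laws are at distance at most
$$\mathbb E\,\mathsf{TV}\big(\mu^F_W*\varphi,\mu^{F'}_W*\varphi\big)\le\frac\epsilon2+\big(3d\,4^{-k}+\rho^{Ck}\delta\big)^{1/2}.$$
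This is at most $\epsilon$ for $\delta=e^{-C\ell^2}$ with $C$ large. With this choice,
$$\log\dim\mathcal V\le C(k\lambda)\cdot\ell^2\cdot\ell\le C\lambda\ell^4 .$$
Finally, the number of labels satisfies $\log N\le(d+1)^{2k}\dim\mathcal V\,\log(3/\delta)$. $\blacksquare$

### C. An Unknown Latent Law

The next lemma is the heat-flow construction of [13], [14]. We include its proof.

**Lemma 4 (Undoing a Small Convolution)** *If $\mu\in\mathcal U_{m,\beta}$ and $0<t\le1/(2\beta)$, there is a $\sqrt2$-Lipschitz map $\Psi$ with $\Psi_\#\mu_t=\mu$.*

*Proof:* Let $U\sim\mu$ and $0<\tau\le t$. The conditional law of $U$ given $U+\sqrt\tau G=y$ is $(1/\tau-\beta)$-strongly log-concave. Its covariance $\Sigma(y)$ is therefore at most $\frac\tau{1-\beta\tau}\mathrm I$. Since $\nabla^2\log\mu_\tau=\Sigma/\tau^2-\mathrm I/\tau$,
$$-\frac1\tau\,\mathrm I\preceq\nabla^2\log\mu_\tau\preceq\frac\beta{1-\beta\tau}\,\mathrm I .$$
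The heat equation transports $\mu_\tau$ with velocity $-\frac12\nabla\log\mu_\tau$. Its backward flow maps $\mu_t$ to $\mu_\tau$, and by Grönwall's inequality it has Lipschitz constant at most
$$\exp\Big(\frac12\int_0^t\frac{\beta\,du}{1-\beta u}\Big)\le\sqrt2 .$$
The laws $\mu_\tau$ are tight, so these maps are locally uniformly bounded. By Arzelà–Ascoli, they have a locally uniform subsequential limit as $\tau\downarrow0$. This limit is the required $\Psi$. $\blacksquare$

**Proposition 2 (Covering the Latent Laws)** *Let $s=1/(4\beta)$ and $\epsilon\in(0,1]$. The centered members of $\mathcal U_{m,\beta}$ can be partitioned into $N$ cells, within each of which $\mathsf W_2(\mu_s,\mu'_s)\le\epsilon\sqrt s$. Here $\log N\le\exp\big(C_\beta\log^4(4m/\epsilon)\big)$.*

*Proof:* For each $\mu$, take the map $\Psi$ of Lemma 4 with $t=s$, and define
$$\mathcal T_\mu\nu\triangleq(\Psi_\#\nu)*\varphi_s .$$
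Then $\mathcal T_\mu\mu_s=\mu_s$. We first show that a fixed power of $\mathcal T_\mu$ contracts toward this fixed point.

Use (5) with $\pi=\mu$, $K=1$ and $g=e^{f/p}$, where $f$ is bounded. Since $Ag\ge e^{Af/p}$, letting $p\to\infty$ gives
$$\log\int e^{(1+s)Af}d\mu\le(1+s)\log\int e^fd\mu_s .$$
The Donsker–Varadhan formula turns this into $\mathsf{KL}(\nu_s\|\mu_s)\le\mathsf{KL}(\nu\|\mu)/(1+s)$ for every $\nu$. Together with data processing and (F3), we obtain
$$\mathsf{KL}(\mathcal T_\mu\nu\|\mu_s)\le\min\Big\{\frac{\mathsf{KL}(\nu\|\mu_s)}{1+s},\ \frac{\mathsf W_2^2(\nu,\mu_s)}s\Big\}.$$
Apply the second bound once, the first bound $J-1$ times, and then (F2) for $\mu_s$. For $J=\lceil C\beta\log(2\beta)\rceil$, this gives
$$\mathsf W_2(\mathcal T_\mu^J\nu,\mu_s)\le\tfrac18\mathsf W_2(\nu,\mu_s).\tag{6}$$

Measure the distance between $\mu$ and $\mu'$ by $\mathsf W_2(\mu_s,\mu_s')$. The whole class has diameter at most $2\sqrt m$. Consider a cell of diameter at most $r$, where $\epsilon\sqrt s\le r\le2\sqrt m$. We split it into cells of diameter at most $r/2$.

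Fix a member $\hat\mu$ of the cell. For each $\mu$ in the cell, put $\nu^\mu\triangleq\mathcal T_\mu^J\hat\mu_s$. By (6), $\mathsf W_2(\nu^\mu,\mu_s)\le r/8$. In particular, the mean of $\nu^\mu$ has norm at most $\sqrt m$. Unrolling the iteration shows that
$$\nu^\mu=(H_\#\pi_s)*\varphi_s,\qquad\pi=\hat\mu\otimes\delta_0\ \text{ on }\ \mathbb R^m\times\mathbb R^{(J-1)m},$$
where $H$ is $2^{(J+1)/2}$-Lipschitz. Only $H$ depends on $\mu$. The law $\pi$ is common to the cell and satisfies $\mathsf{LSI}(1)$.

After rescaling the output by $s^{-1/2}$, Proposition 1 therefore applies with $\lambda\le C_\beta$. It partitions the laws $\nu^\mu$ into parts of $\mathsf{TV}$-diameter at most $\epsilon'=(\epsilon/(C_\beta m))^4$. The logarithm of the number of parts is at most $\exp(C_\beta\log^4(4m/\epsilon))$.

By (F1) and (F2), each $\nu^\mu$ has fourth moment at most $C_\beta m^2$. A maximal coupling and Cauchy–Schwarz then give $\mathsf W_2^2(\nu^\mu,\nu^{\mu'})\le C_\beta m\sqrt{\epsilon'}$ within a part. This is at most $(r/4)^2$ if the constant in $\epsilon'$ is large enough. Within a part, we thus have
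$$\mathsf W_2(\mu_s,\mu'_s)\le\frac r8+\frac r4+\frac r8=\frac r2 .$$

Repeat this splitting $O(\log(4\beta m/\epsilon))$ times. Each round starts from a member of the original class, so the constants do not grow from round to round. The logarithms of the numbers of parts add up to the stated bound. $\blacksquare$

### D. The Estimator

**Lemma 5 (Continuity of Entropy)** *Let $q,q'$ be densities on $\mathbb R^d$ bounded by $1$, whose covariance matrices have trace at most $Bd$, with $B\ge1$. If $\delta=\mathsf{TV}(q,q')$, then*
$$|h(q)-h(q')|\le Cd\,\delta\log(eB/\delta).$$

*Proof:* Write $q=(1-\delta)v+\delta v_1$ and $q'=(1-\delta)v+\delta v_2$ for densities $v,v_1,v_2$. The entropy of each mixture exceeds the weighted average of its component entropies by an amount in $[0,\delta\log(e/\delta)]$. Also, $v_i\le1/\delta$, and the covariance of $v_i$ has trace at most $Bd/\delta$. Hence
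$$\log\delta\le h(v_i)\le\frac d2\log\frac{2\pi eB}\delta .$$
Subtracting the two mixture entropies proves the claim. $\blacksquare$

*Proof of Theorem 1:* Let $\epsilon=c(\eta/(\kappa d))^2$ and $R=\sqrt{\kappa d/\epsilon}$. First consider those $P=F_\#\mu\in\mathcal F$ whose mean has norm at most $R$. By translating the argument of $F$, we may take $\mu$ centered.

Let $\hat\mu$ be a fixed representative of the cell of $\mu$ in Proposition 2. By (F3) and Pinsker's inequality, $\mathsf{TV}(\mu_{2s},\hat\mu_{2s})\le\epsilon$. Lemma 4 with $t=2s$ writes $P=(F\circ\Psi)_\#\mu_{2s}$. Thus $P*\varphi$ is within total variation $\epsilon$ of
$$\big((F\circ\Psi)_\#\hat\mu_{2s}\big)*\varphi .$$
Here $F\circ\Psi$ is $\sqrt2L$-Lipschitz, and the displayed law has mean of norm at most $R+\sqrt\kappa$.

Apply Proposition 1 for each representative $\hat\mu$, with $\lambda\le2\max\{\beta,\kappa\}$. We obtain densities $q_1,\dots,q_N$, each an output law of a member of $\mathcal F$, that form a $3\epsilon$-net for the output laws under consideration. Their number satisfies
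$$\log N\le\exp\big(C_\beta\kappa\log^4(4\kappa dm/\eta)\big).$$

Now let $P\in\mathcal F$ be arbitrary. Subtract $S_1$ from the other samples and add independent standard Gaussian noise to each. Since $\mathbb E\|S_1-\mathbb ES\|^2\le\kappa d$, the translated law has mean of norm at most $R$ with probability at least $1-\epsilon$.

Run the minimum distance estimator on $q_1,\dots,q_N$. Its expected total variation error is at most three times the distance to the nearest candidate, plus $C\sqrt{\log(2N)/(n-1)}$ [19, Ch. 6]. Translate the selected density back by $S_1$ and call it $\hat q$. Under (1), with a large enough constant,
$$\mathbb E\,\mathsf{TV}(\hat q,P*\varphi)\le C\epsilon .$$
Lemma 5 applies with $B=2\kappa$, and its bound is concave and increasing in $\delta$. Therefore
$$\mathbb E|h(\hat q)-h(P*\varphi)|\le Cd\,\epsilon\log(2e\kappa/\epsilon)\le\eta.\qquad\blacksquare$$

*Proof of Corollary 1:* Given $X=x$, the vector $f_D(T_{D-1})$ is a function of the standard Gaussian $(Z_1,\dots,Z_{D-1})/\sigma$. Its squared Lipschitz constant is at most $\sigma^2(\kappa_1-1)$. Theorem 1 therefore applies to every conditional law of $T_D$, with $\beta=1$ and $\kappa\le\kappa_1$.

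For part 1, estimate all $M$ conditional laws to accuracy $c(\eta/M)^2$, and return the mutual information of the resulting joint law. Suppose this law is at total variation distance $\delta$ from the true one. The mixture argument of Lemma 5, applied to $H(X|T_D)\in[0,\log M]$, bounds the error by $\delta\log(eM/\delta)$. Its expectation is at most $\eta$.

For part 2, regard $(X,Z_1/\sigma,\dots,Z_{D-1}/\sigma)$ as the latent variable. Theorem 1 estimates $h(T_D)$ to accuracy $\eta/3$, with $\kappa\le\kappa_2$. The values $h(T_D|X=x)$ lie in an interval of length at most $\frac w2\log\kappa_1$. Hence $h(T_D|X)$ is estimated to accuracy $2\eta/3$ by averaging $\eta/3$-accurate estimates over $O\big((w\log(2\kappa_1)/\eta)^2\big)$ sampled inputs. $\blacksquare$

## IV. Proof of Theorem 2

Take $\sigma=1$, so that $\kappa=L^2\ge1$. The class grows with $L$, so we may assume $\kappa\le d$. Let $r=\lfloor d/2\rfloor$, and append a zero coordinate if $d$ is odd. Let $k$ be the largest even integer not exceeding $\bar k/256$.

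For independent uniform points $V,V'$ on the unit sphere of $\mathbb R^r$,
$$\mathbb E\langle V,V'\rangle^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{r+2i}\le\tau\triangleq\Big(\frac{2k}r\Big)^k .\tag{7}$$
Since $k\to\infty$ and $k\le r/8$, the quantity $\tau$ decays faster than every power of $d$.

*Step 1: The hypotheses.* Let $A_1,\dots,A_r$ be independent order-$k$ tensors on $\mathbb R^r$ with i.i.d. standard Gaussian entries. Put $F_A(v)=(\langle A_j,v^{\otimes k}\rangle)_{j\le r}$.

For unit vectors $v,u,z$ with $u\perp v$, the Gaussian variable $\langle z,DF_A(v)u\rangle$ has variance $k$. As an element of $L^2$, it is $Ck^2$-Lipschitz in $(v,u,z)$. Dudley's entropy bound [20, Ch. 8] shows that its expected supremum is at most
$$C\int_0^{2\sqrt k}\sqrt{r\log(Ck^2/t)}\,dt\le C\sqrt{rk\log k}.$$
Hence, with probability at least $0.99$, the map $F_A$ is $C_1\sqrt{rk\log k}$-Lipschitz on the sphere, for an absolute constant $C_1$.

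Set $a=L/4$ and $b=\min\{1/2,\ L/(4C_1\sqrt{k\log k})\}$, so that $b^2\ge c/\log^2d$. With $G'$ an independent standard Gaussian, consider
$$P_0:\ S=(a\sqrt r\,V,\ bG'),\qquad\qquad P_A:\ S=(a\sqrt r\,V,\ bF_A(V)).$$

To place these laws in $\mathcal F$, replace $V$ by $G/\max\{\|G\|,\sqrt r/2\}$. This is a $(2/\sqrt r)$-Lipschitz function of a standard Gaussian $G$. Also extend $F_A$ from the sphere by Kirszbraun's theorem. On the event above, the resulting generators are $L$-Lipschitz.

The replacement changes each law by at most $e^{-c_1r}$ in total variation, for an absolute $c_1>0$. It therefore changes each entropy by $o(1)$, by Lemma 5. If $n\le e^{c_1r/2}$, it also changes the law of the whole sample by $o(1)$. We may thus work with $P_0$ and $P_A$.

*Step 2: The entropies differ.* Write $S+Z=(T_1,T_2)$. The law of $T_1$ is the same under all hypotheses. Under $P_0$,
$$h(T_2|T_1)=\frac r2\log\big(2\pi e(1+b^2)\big).$$

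Let $\hat V=T_1/\|T_1\|$ and $\xi=\mathbb E\langle V,\hat V\rangle^k$. With probability at least $1/2$, the noise in $T_1$ has squared norm at most $2r$ and its component along $V$ has magnitude at most $a\sqrt r/2$. On this event, $\langle V,\hat V\rangle^2\ge(1+8/a^2)^{-1}$. Therefore
$$\xi\ge\tfrac12e^{-64k/\kappa}\ge\tfrac12d^{-1/4}.$$

Put $Q(A)=\mathbb E\big[\|F_A(V)-\xi F_A(\hat V)\|^2\,\big|\,A\big]$. The coordinates of $F_A$ are independent Gaussian processes with covariance $\langle v,v'\rangle^k$. Hence $\mathbb EQ=r(1-\xi^2)$. Since $\hat V$ is also uniform, the Gaussian fourth moment formula and (7) give $\mathrm{Var}\,Q\le32r\tau$. Thus $Q(A)\le r(1-\xi^2/2)$ with probability at least $0.99$.

For such $A$, subtract the predictor $b\xi F_A(\hat V)$ from $T_2$ and apply the Gaussian maximum entropy bound:
$$h(T_2|T_1)\le\frac r2\log\big(2\pi e(1+b^2-b^2\xi^2/2)\big).$$
With probability at least $0.98$, then, $F_A$ obeys the Lipschitz bound of Step 1 and
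$$h(P_0*\varphi)-h(P_A*\varphi)\ge\frac{rb^2\xi^2}{4(1+b^2)}\ge\Delta\triangleq\frac{c\sqrt d}{\log^2d}.\tag{8}$$

*Step 3: The samples are indistinguishable.* Condition on $V_1,\dots,V_n$, and let $\Sigma_{ij}=\langle V_i,V_j\rangle^k$. Under $P_A$ with random $A$, the second blocks of the samples form $r$ independent $\mathcal N(0,b^2\Sigma)$ vectors. Under $P_0$, they form $r$ independent $\mathcal N(0,b^2\mathrm I_n)$ vectors.

If the Frobenius norm $\|\Sigma-\mathrm I\|_F$ is at most $1/2$, the relative entropy between these laws is
$$-\frac r2\log\det\Sigma\le\frac r2\|\Sigma-\mathrm I\|_F^2 .$$
By Pinsker's inequality, their total variation distance is at most $\sqrt r\,\|\Sigma-\mathrm I\|_F$. The same bound holds trivially when the norm exceeds $1/2$. Averaging and using (7), the two laws of $S^n$ are within $n\sqrt{r\tau}$ of each other. This is $o(1)$ whenever
$$n\le\min\{\tau^{-1/4},\ e^{c_1r/2}\}.\tag{9}$$

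Suppose that for such an $n$ some estimator had risk at most $\Delta/10$ over $\mathcal F$. Threshold it at $h(P_0*\varphi)-\Delta/2$. By (8) and Markov's inequality, the two error probabilities of this test would sum to at most $0.42+o(1)$. This contradicts the total variation bound.

Finally, $\Delta/10>d^{1/3}$ for large $d$, and the logarithm of the right side of (9) is at least $c\,\bar k\log(ed/\bar k)$. This proves (2). $\blacksquare$
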